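\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\x}{\mathbf{x}}
\newcolumntype{P}[1]{>{\raggedright\arraybackslash}p{#1}}

\title{A Short Proof that ReLU-Sine-Exponential Networks\\
Break the Curse of Dimensionality in Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the approximation theorem of Jiao, Lai, Lu, Wang, Yang and Yang for networks with ReLU, sine and $2^x$ activations. The network is a single formula: a sum of clipped sines computes the integer part, and one sine neuron returns all the sampled values of the target. For continuous $f$ on $[0,1]^d$, $N\ge2$ and any $\eta>0$, depth $5$ and width $2d\lceil\log_2N\rceil$ suffice for the error $\omega_f(\sqrt d/N)+\eta$, outside arbitrarily thin strips and in $L^p$ norm for $p\in[1,\infty)$. A telescoping sum then gives the same error on the whole cube with depth $6$ and width $d(d+1)(2\lceil\log_2N\rceil+1)$. The original uniform result needs depth $2d+6$ and width larger than $3^d$.
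\end{abstract}

\section{Introduction}
Neural networks have been known to be dense in $C([0,1]^d)$ since the 1980s \cite{Cy}, and much later work asks how large a network must be to reach a given accuracy $\epsilon$. For ReLU networks and H\"older targets the answer is a power of $1/\epsilon$ whose exponent is proportional to $d$ \cite{Y17}. Other activations can remove this curse of dimensionality from the count of neurons. Jiao et al.\ \cite{J} showed that ReLU, sine and $2^x$ do so at constant depth. Their result involves the continuity modulus $\omega_f$ and the union of thin strips
\[
\Omega(N,\delta,d)=\Big\{\x\in[0,1]^d:\ \tfrac jN-\delta<x_i<\tfrac jN\ \text{ for some } i\in\{1,\dots,d\},\ j\in\{1,\dots,N\}\Big\}.
\]

\begin{Theorem}[{\cite[Theorems 3.2, 3.4 and 3.6]{J}}]\label{thm:original}
Let $M,N\in\mathbb N^+$, $\delta>0$ and $f\in C([0,1]^d)$. Put
\[
W=\max\{2d\lceil\log_2N\rceil,\,2M\},\qquad R=\omega_f(\sqrt d)\,2^{-M}+\omega_f(\sqrt d/N).
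\]
Each of the following is achieved by some ReLU-sine-$2^x$ network $\Phi$.
\begin{itemize}
\item[(i)] Depth $6$, width $W$, $\min f\le\Phi\le\max f$ on $[0,1]^d$, and $|f-\Phi|\le R$ on $[0,1]^d\setminus\Omega(N,\delta,d)$.
\item[(ii)] Depth $6$, width $W$, and $\|f-\Phi\|_{L^p}\le R+\omega_f(\sqrt d)\,[1-(1-N\delta)^d]^{1/p}$, for given $p\in[1,\infty)$. Here it is understood that $\delta\le1/N$.
\item[(iii)] Depth $2d+6$, width $3^d(W+4)$, and $|f-\Phi|\le R+d\,\omega_f(\delta)$ on $[0,1]^d$.
\end{itemize}
\end{Theorem}

\subsection{Main Contributions}
We prove all of Theorem \ref{thm:original} without quoting any earlier result. Each simplification also removes a part of the network or of the argument. Let $N\ge2$, let $n=\lceil\log_2N\rceil$, and let $\eta>0$ be arbitrary.
\begin{itemize}
\item The central statement (i) follows from two observations: the signs of $\sin(\pi t/2^j)$ are the binary digits of $\lfloor t\rfloor$, and multiplication by $B$ shifts digits in base $B$. We obtain
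\[
|f-\Phi|\le\omega_f(\sqrt d/N)+\eta\quad\text{outside }\Omega(N,\delta,d)
\]
with depth $5$ and width $2dn$, see Theorem \ref{thm:main}. The parameter $M$ no longer affects the size. The $L^p$ version is Theorem \ref{thm:Lp}.
\item The same bound holds on all of $[0,1]^d$ with depth $6$ and width $d(d+1)(2n+1)$, see Theorem \ref{thm:uniform}. A single ReLU layer combines $d+1$ shifted networks by a telescoping sum. No median and no multiplication has to be implemented.
\item On the H\"older class, the size is therefore polynomial in $d$ and logarithmic in $1/\epsilon$ in the uniform norm as well as in $L^p$, see Corollary \ref{cor:holder}.
\end{itemize}

\subsection{Related Works}
Numbering the cells of a grid, exponentiating the number and applying a periodic function is the scheme of Shen, Yang and Zhang \cite{SYZ}. It is used in \cite{J}, and we keep it. Exponential rates with ReLU and a periodic activation go back to Yarotsky and Zhevnerchuk \cite{YZ}. In both \cite{SYZ} and \cite{J}, the sampled values are split into binary digits, and each digit position gets its own subnetwork ending in a threshold. Our first two hidden layers are essentially those of \cite{J}. There, a separate lemma shows that they are constant on cells and distinguish cells. We replace that lemma by the identity \eqref{eq:floor}.

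One periodic neuron is known to be able to carry all the values. Yarotsky \cite{Y21} deduces this from a lemma on rational independence and the density of irrational windings on a torus, and he locates the cell with the floor function or with $\arcsin$. Zhang, Zhao, Zhong and Zhou \cite{ZZZZ} fit values in a similar way by $\sin(v\sin(kw))$. They locate the cell with ReLU layers, so that at fixed depth their width is a power of $N$. Cheng, Wang and Wang \cite{CWW} obtain closed-form weights by storing the values as digits in a large base, which they read with a floor-exponential activation. We also use a large base, but the sine reads the digit directly. This device, Lemma \ref{lem:fit}, is not new. It is the digit shift in Piantadosi's one-parameter fit \cite{P}, and its one-bit form is the classical proof that sines have infinite VC-dimension \cite[Lemma 7.2]{AB}.

For the uniform norm, \cite{J} imports a theorem of Lu, Shen, Yang and Zhang \cite{LSYZ}, which takes a median of three copies once per coordinate. Hong and Kratsios \cite{HK}, Nagler \cite{Na}, and Liang and Chen \cite{LC} need only $\mathcal O(d)$ copies, followed by a median network. In \cite{Y21} a partition of unity is combined with an approximate multiplier. We use diagonally shifted grids, as in \cite{LC}, an idea that goes back to Kolmogorov \cite{K}. We have not seen the telescoping layer of Proposition \ref{prop:glue} used to combine them.

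Section 2 fixes the notation, Section 3 contains all the proofs, and Section 4 concludes.

\section{Notations}
For $f\in C([0,1]^d)$ let $\omega_f(r)=\sup\{|f(\x)-f(\mathbf y)|:\|\x-\mathbf y\|_2\le r\}$. For $\mu>0$ and $\alpha\in(0,1]$, the H\"older class $\mathcal H^\alpha_\mu([0,1]^d)$ consists of those $f$ with $\omega_f(r)\le\mu r^\alpha$ for all $r\ge0$. We write $\langle t\rangle$ for the distance from $t$ to the nearest integer, so that $|\sin\pi t|\ge\langle t\rangle$. Throughout, $n=\lceil\log_2N\rceil$ and
\[
\sigma(u)=\max\{u,0\},\qquad \chi(u)=\sigma(u)-\sigma(u-1),\qquad S(u)=\tfrac12(1+\sin2\pi u).
\]
Thus $\chi(u)=0$ for $u\le0$ and $\chi(u)=1$ for $u\ge1$. The function $S$ has period $1$, range $[0,1]$ and Lipschitz constant $\pi$.

A ReLU-sine-$2^x$ network of depth $L$ is a composition $T_L\circ\varrho_{L-1}\circ T_{L-1}\circ\dots\circ\varrho_1\circ T_1$. The maps $T_\ell$ are affine, and each hidden layer $\varrho_\ell$ applies one of $\sigma$, $\sin$, $2^x$ to all of its neurons. The width is the size of the largest hidden layer. (For $N\ge2$ all our widths exceed $d$, so counting the input layer changes nothing.)

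The width can be increased by adding idle neurons. The depth can be increased by writing $\Phi=\sigma(\Phi-m)+m$, where $m$ is the minimum of $\Phi$ on the cube. Hence upper bounds on both suffice.

\section{Construction of network}
We first show that one weight can store any list of values to any accuracy.

\begin{Lemma}\label{lem:fit}
For any $y_0,y_1,\ldots\in[0,1]$ and any integer $B\ge2$, there is $w\in[0,1]$ such that $|S(wB^k)-y_k|\le\pi/B$ for all $k\ge0$.
\end{Lemma}
\begin{proof}
Write $y_k=S(\theta_k)$ with $\theta_k\in[0,1)$. Let $a_k=\lfloor B\theta_k\rfloor$ and $w=\sum_{k\ge0}a_kB^{-k-1}$. Up to an integer, $wB^k$ equals $a_k/B+a_{k+1}/B^2+\cdots$. This number and $\theta_k$ both lie in $[a_k/B,(a_k+1)/B]$, so their images under $S$ differ by at most $\pi/B$.
\end{proof}

\begin{Theorem}\label{thm:main}
Let $N\ge2$ be an integer, $\delta,\eta>0$ and $f\in C([0,1]^d)$. There is a ReLU-sine-$2^x$ network $\Phi$ of depth $5$ and width $2dn$ such that $\min f\le\Phi\le\max f$ everywhere and
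\[
|f(\x)-\Phi(\x)|\le\omega_f(\sqrt d/N)+\eta,\qquad \x\in[0,1]^d\setminus\Omega(N,\delta,d).
\]
\end{Theorem}

The idea is to compute the number $k$ of the cell that contains $\x$ and to output $S(wB^k)$. We allow the grid an arbitrary shift $s$, which will be useful again for the uniform norm.

\begin{proof}
A constant $f$ is represented exactly. Otherwise, since $\eta$ is arbitrary and the output layer is affine, we may rescale so that $\min f=0$ and $\max f=1$. Let $s\in[0,1)$ and $\gamma>0$.

\emph{Step 1: the integer part.} Define
\[
\beta(t)=\sum_{j=0}^{n-1}2^j\,\chi\Big(-\frac{2^j}{\gamma}\sin\frac{\pi t}{2^j}\Big).
\]
If $\langle t\rangle\ge\gamma$, then $|\sin(\pi t/2^j)|\ge\langle t/2^j\rangle\ge\gamma/2^j$. So in the $j$th term $\chi$ equals $1$ when the sine is negative, that is, when $\lfloor t/2^j\rfloor$ is odd, and it equals $0$ otherwise. For $t\ge0$ this is the $j$th binary digit of $\lfloor t\rfloor$. Hence
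\begin{equation}\label{eq:floor}
\beta(t)=\lfloor t\rfloor\qquad\text{if } 0\le t<2^n \text{ and } \langle t\rangle\ge\gamma .
\end{equation}

\emph{Step 2: the network.} For $\x\in[0,1]^d$ put $t_i=Nx_i/2+s\in[0,N)$. Let $k(\x)=\sum_{i=1}^dN^{i-1}\lfloor t_i\rfloor$, the integer whose digits in base $N$ are the $\lfloor t_i\rfloor$. Each nonempty cell $\{\x\in[0,1]^d:k(\x)=k\}$ is a box with sides at most $2/N$, so its points are within $\sqrt d/N$ of its center. Let $y_k$ be the value of $f$ at this center, and $y_k=0$ for empty cells. Take $w$ from Lemma \ref{lem:fit} with $B\ge\pi/\eta$, and set
\begin{equation}\label{eq:net}
\Psi_s(\x)=S\Big(w\,B^{\,\sum_{i=1}^dN^{i-1}\beta(t_i)}\Big)\in[0,1].
\end{equation}
Since $B^u=2^{u\log_2B}$, this is a network whose four hidden layers consist of $dn$ sine neurons, $2dn$ ReLU neurons, one $2^x$ neuron and one sine neuron. If all $\langle t_i\rangle\ge\gamma$, the exponent in \eqref{eq:net} is $k(\x)$ by \eqref{eq:floor}, so $\Psi_s(\x)$ is within $\eta$ of $y_{k(\x)}$. Therefore
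\begin{equation}\label{eq:good}
|f(\x)-\Psi_s(\x)|\le\omega_f(\sqrt d/N)+\eta\qquad\text{if }\langle Nx_i/2+s\rangle\ge\gamma\text{ for all } i.
\end{equation}

\emph{Step 3: the strips.} Decreasing $\delta$ shrinks $\Omega(N,\delta,d)$, so assume $\delta\le1/N$. Take $s=\gamma=N\delta/4$ and $\Phi=\Psi_s$. If $|t_i-m|<\gamma$ for some $i$ and some integer $m$, then $2m/N-\delta<x_i<2m/N$. As $0\le x_i\le1$, this forces $0<2m<N+1$, and so $\x\in\Omega(N,\delta,d)$. At every other point of the cube \eqref{eq:good} applies.
\end{proof}

\begin{Remark}
Sampling at centers is what permits cells of side $2/N$. This keeps $t_i<2^n$ for every shift, so neither the faces $x_i=1$ nor the shifted grids need separate treatment, and $f$ is never extended beyond the cube.
\end{Remark}

\begin{Theorem}\label{thm:Lp}
Let $N\ge2$ be an integer, $\eta>0$, $p\in[1,\infty)$ and $f\in C([0,1]^d)$. There is a ReLU-sine-$2^x$ network $\Phi$ of depth $5$ and width $2dn$ with $\|f-\Phi\|_{L^p}\le\omega_f(\sqrt d/N)+\eta$.
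\end{Theorem}
\begin{proof}
Apply Theorem \ref{thm:main} with $\eta/2$. The strips have measure at most $dN\delta$, so
\[
\|f-\Phi\|_{L^p}\le\omega_f(\sqrt d/N)+\eta/2+(\max f-\min f)(dN\delta)^{1/p}.
\]
The last term is at most $\eta/2$ for small $\delta$.
\end{proof}

To cover the whole cube, we combine several estimates $z_r$ of one number $y$. Each comes with a gate $q_r$, which is small whenever $z_r$ may be wrong. We lay intervals of lengths $q_r$ end to end and let $z_r$ report how much of the $r$th interval lies below $y$.

\begin{Proposition}\label{prop:glue}
Let $q_0,\dots,q_d\ge0$ have sum at least $1$, and put $c_0=0$ and $c_{r+1}=c_r+q_r$. Let $y\in[0,1]$, $z_0,\dots,z_d\in\mathbb R$ and $E,\tau\ge0$. If for each $r$ we have $|z_r-y|\le E$ or $q_r\le\tau$, then
\[
\Big|\,y-\sum_{r=0}^d\big[\sigma(z_r-c_r)-\sigma(z_r-c_{r+1})\big]\Big|\le E+(d+1)\tau .
\]
\end{Proposition}
\begin{proof}
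The function $h_r(z)=\sigma(z-c_r)-\sigma(z-c_{r+1})$ is nondecreasing with values in $[0,q_r]$. So in either case
\[
h_r(y-E)-\tau\le h_r(z_r)\le h_r(y+E)+\tau .
\]
The sum $\sum_rh_r(z)=\sigma(z)-\sigma(z-c_{d+1})$ is $1$-Lipschitz, and it equals $y$ at $z=y$ because $c_{d+1}\ge1$. Summing the inequalities over $r$ gives the claim.
\end{proof}

\begin{Theorem}\label{thm:uniform}
Let $N\ge2$ be an integer, $\eta>0$ and $f\in C([0,1]^d)$. There is a ReLU-sine-$2^x$ network $\Phi$ of depth $6$ and width $d(d+1)(2n+1)$ such that
\[
|f(\x)-\Phi(\x)|\le\omega_f(\sqrt d/N)+\eta,\qquad\x\in[0,1]^d .
\]
\end{Theorem}
\begin{proof}
Normalize $f$ as before. Put $\gamma=1/(4d+4)$, $\tau=\eta/(d+2)$ and $E=\omega_f(\sqrt d/N)+\tau$. For $r=0,\dots,d$ let $t_{r,i}=Nx_i/2+4\gamma r$, and let $z_r=\Psi_{4\gamma r}(\x)$ be the network \eqref{eq:net}, built with $\tau$ in place of $\eta$. Define the gates by
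\[
g_r=\sum_{i=1}^d\sigma\big(\cos2\pi t_{r,i}-\cos4\pi\gamma\big),\qquad q_r=\sin\Big(\frac\pi2\,2^{-Kg_r}\Big)\in[0,1].
\]
Here $K>0$ is chosen so that $\frac\pi2\,2^{-K\kappa}\le\tau$, where $\kappa=\cos2\pi\gamma-\cos4\pi\gamma>0$.

Fix $\x\in[0,1]^d$. For each $i$, the points $t_{0,i},\dots,t_{d,i}$ are spaced $4\gamma$ apart modulo $1$, so $\langle t_{r,i}\rangle<2\gamma$ for at most one $r$. There are $d$ coordinates and $d+1$ shifts. Hence some $r$ has $\langle t_{r,i}\rangle\ge2\gamma$ for all $i$, which gives $g_r=0$ and $q_r=1$.

Next, if $|z_r-f(\x)|>E$, then $\langle t_{r,i}\rangle<\gamma$ for some $i$ by \eqref{eq:good}. This gives $g_r\ge\kappa$ and $q_r\le\tau$. So Proposition \ref{prop:glue} applies with $y=f(\x)$, and
\[
\Phi(\x)=\sum_{r=0}^d\big[\sigma(z_r-c_r)-\sigma(z_r-c_{r+1})\big]
\]
is within $E+(d+1)\tau=\omega_f(\sqrt d/N)+\eta$ of $f(\x)$.

A cosine is a sine with a bias, so each gate uses the same four layers as $z_r$ (sine, ReLU, $2^x$, sine), with $d$, $d$, $1$ and $1$ neurons. All $z_r$ and $c_r$ are affine in the outputs of the fourth layer, so $\Phi$ needs only one more layer, of $2(d+1)$ ReLU neurons. The largest layer is the second, of size $(d+1)(2dn+d)$.
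\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:original}]
If $N=1$ or $f$ is constant, the constant network $f(\mathbf 0)$ satisfies all three bounds. Otherwise take $\eta=\omega_f(\sqrt d)\,2^{-M}>0$ in Theorems \ref{thm:main}, \ref{thm:Lp} and \ref{thm:uniform}. Each error is then at most $R$, so the terms containing $\delta$ in (ii) and (iii) are not even needed. The depths are within the stated limits. So are the widths, because $2dn\le W$ and $d(d+1)(2n+1)\le3(d+1)\,dn\le3^d\cdot2dn$.
\end{proof}

For H\"older functions the sizes can be expressed through the tolerance. A constant network suffices when $\epsilon\ge\mu d^{\alpha/2}$, so we leave that case aside.

\begin{Corollary}\label{cor:holder}
Let $f\in\mathcal H^\alpha_\mu([0,1]^d)$, $0<\epsilon<\mu d^{\alpha/2}$ and $n=\big\lceil\log_2\big(\sqrt d\,(2\mu/\epsilon)^{1/\alpha}\big)\big\rceil$. ReLU-sine-$2^x$ networks approximate $f$ within $\epsilon$ in $L^p$ norm, $p\in[1,\infty)$, with depth $5$ and width $2dn$, and in the uniform norm with depth $6$ and width $d(d+1)(2n+1)$.
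\end{Corollary}
\begin{proof}
For $N=2^n\ge2$ we have $\omega_f(\sqrt d/N)\le\epsilon/2$. Take $\eta=\epsilon/2$ in Theorems \ref{thm:Lp} and \ref{thm:uniform}.
\end{proof}

Table \ref{tab} compares the steps above with their counterparts in earlier proofs.

\begin{table}[ht]
\centering\small
\caption{The three tasks in the proof}\label{tab}
\medskip
\begin{tabular}{P{2.7cm}P{7.2cm}P{4.2cm}}
\toprule
Task & Earlier proofs & This paper\\
\midrule
Locate the cell & A lemma on constancy and injectivity \cite{J}; floor or $\arcsin$ as an activation \cite{SYZ,Y21,CWW} & The identity \eqref{eq:floor}\\[3pt]
Return the value & One thresholded subnetwork per bit \cite{SYZ,J}; irrational windings \cite{Y21}; floor neurons \cite{CWW} & One sine neuron with an explicit weight\\[3pt]
Remove the strips & Iterated medians of $3^d$ copies \cite{LSYZ,J}; a median network on $\mathcal O(d)$ copies \cite{HK,Na,LC} & One telescoping layer on $d+1$ gated copies\\
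\bottomrule
\end{tabular}
\end{table}

\begin{Remark}
As in \cite{J}, the curse of dimensionality is broken in the number of neurons only. The weight $w$ holds one digit for every cell, so its precision is exponential in $d$. For reasons of metric entropy some such cost is unavoidable, see \cite{CWW}.
\end{Remark}

\section{Conclusion}
The main theorem of \cite{J} comes down to the formula \eqref{eq:net}, which is verified by the identity \eqref{eq:floor} and a digit shift. A telescoping layer makes the estimate uniform at depth $6$, with a width that is quadratic in $d$ for fixed $N$.

Two questions are left open here. The first is whether width $\mathcal O(d\log N)$ suffices for the uniform norm at constant depth. The second is whether the factor $\log N$, which now comes only from \eqref{eq:floor}, is necessary for these three activations.

\end{document}
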